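# On the constraints that make Oja's algorithm and GROUSE equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balzano (2022) showed that, under an orthonormality constraint, the projected gradient step of Oja's algorithm and the geodesic step of GROUSE differ only in their step sizes. Both steps make sense under other normalizations of a $d\times k$ matrix, and we ask which normalizations preserve the equivalence. We answer this for all compact, connected, smooth constraints that are invariant under rotations of the data and admit a matrix of rank $k$. Up to scaling and an orthogonal change of columns, the solutions are the Frobenius sphere, the Stiefel manifolds over the reals, complex numbers and quaternions, and one exception at $k=16$: orthonormal pairs of octonionic vectors. A single step size formula serves all of them. Orthonormality is the only solution that excludes rank-deficient matrices, and fixed column norms fail for every $k\ge2$.

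## 1 INTRODUCTION

A streaming PCA method has to keep its iterate normalized. Oja's algorithm (Oja, 1982) steps off the constraint set and projects back. GROUSE (Balzano et al., 2010) follows a geodesic inside it. Balzano (2022) proved that for the constraint $U^TU=I$ the two methods produce the same subspaces once their step sizes are matched. She left open whether other constraints, such as fixed column norms or a fixed Frobenius norm, also give equivalent problems or gradient algorithms.

We look for the complete list of constraints on which the projected step and the geodesic step agree. The candidates form an infinite-dimensional family, because we allow nonlinear conditions on $U^TU$. The list is nevertheless finite for each $k$, up to the obvious symmetries, and it is governed by the four normed division algebras. Showing that the listed constraints work is an extension of Balzano's computation. Our main contribution is the proof that there are no others.

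## 2 PROBLEM FORMULATION

Fix $0<k<d$ and give $\mathbb R^{d\times k}$ the Frobenius inner product and norm. We call $M\subset\mathbb R^{d\times k}$ an **admissible constraint** if it is a compact, connected, smooth submanifold without boundary, contains a matrix of rank $k$, and satisfies $RM=M$ for all $R\in O(d)$.

Compactness keeps the trace objective bounded. Invariance says that the constraint depends only on the Gram matrix $B=U^TU$. We write $M^\circ$ for the rank-$k$ matrices in $M$, $\Pi$ for the nearest-point map onto $M$, and $\exp$ for the exponential map of the induced metric.

For a data vector $x$, put $w=U^Tx$. The objective $\frac12\|U^Tx\|^2$ has Euclidean gradient $xw^T$. Its Riemannian gradient $D=D_x(U)$ is the tangential part of $xw^T$.

Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$ have real dimension $\mu$, and let $k=\mu n$. Reading each row of $U$ as a vector in $\mathbb K^n$, define
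$$\mathrm{St}_{\mathbb K}(d,n)=\Big\{Z\in\mathbb K^{d\times n}:\ \sum_{t=1}^d Z_{ti}\overline{Z_{tj}}=\delta_{ij}\Big\}\subset\mathbb R^{d\times k}.$$

### 2.1 Related Work

The closest result is Theorem 1 of Balzano (2022), which treats $\mathrm{St}_{\mathbb R}(d,k)$. Earlier comparisons hold in a high-dimensional limit (Wang et al., 2018) or up to a correction term (Tripuraneni et al., 2018). Amid and Warmuth (2020) derive a different update by dropping orthonormality. Constraints that are linear in $U^TU$ are the feasible sets of Burer and Monteiro (2003).

On a general submanifold, projecting a tangent step approximates the geodesic to second order (Absil and Malick, 2012). Gawlik and Leok (2018) reach higher orders on matrix manifolds by changing the step. Little (1976) and Sakamoto (1977) classify submanifolds all of whose geodesics are planar. Their results do not apply here, since our hypothesis concerns only the directions generated by single data vectors, and most geodesics of a Stiefel manifold are not planar.

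We borrow several ideas from geometry and algebra. Functions whose gradient norm depends only on their value were studied by Wang (1987), and the first half of the proof of Lemma 3 is a standard fact about them. That quadratic maps between spheres have great spheres as fibers is in Yiu (1986). Appendix B follows the coordinatization method of Jordan, von Neumann and Wigner (1934). The manifold $\mathrm{St}_{\mathbb O}(d,2)$ is known in topology (James, 1976) and in the theory of isoparametric hypersurfaces (Ferus et al., 1981).

## 3 ALGORITHMS AND RESULT

**Algorithm 1 (Oja's algorithm on $M$).** On receiving $x$, set $w=U^Tx$ and update $U\leftarrow\Pi(U+\eta\,xw^T)$.

**Algorithm 2 (GROUSE on $M$).** On receiving $x$, update $U\leftarrow\exp_U(\theta D_x(U))$.

For $M=\mathrm{St}_{\mathbb R}(d,k)$ these are the usual algorithms, with the polar factor as orthonormalization.

We call the algorithms **equivalent on $M$** if the following holds for every $U\in M^\circ$ and every $x\notin\operatorname{span}U$ with $U^Tx\neq0$. For all small $\eta>0$ there is a step $\theta(\eta)$, tending to $0$ with $\eta$, for which the two updates are equal. If the updates need only have the same column span, we call the algorithms **span-equivalent**. Both notions are unchanged when $M$ is replaced by $\lambda MO$ with $\lambda>0$ and $O\in O(k)$. We call such a set a *copy* of $M$.

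**Theorem 1.** *The algorithms are equivalent on an admissible constraint $M$ if and only if $M$ is a copy of one of the following:*

1. *the sphere $\|U\|=1$;*
2. *$\mathrm{St}_{\mathbb R}(d,k)$, $\mathrm{St}_{\mathbb C}(d,k/2)$ or $\mathrm{St}_{\mathbb H}(d,k/4)$, when the second argument is an integer;*
3. *$\mathrm{St}_{\mathbb O}(d,2)$, when $k=16$.*

*On each listed set the updates agree for all $U$, all $x$ and all $\eta>0$, provided*
$$\theta=\frac1{\rho\|w\|}\arctan\frac{\eta\rho\|w\|}{1+\eta\|w\|^2},\qquad \rho^2=\|x\|^2-\|w\|^2.\tag{1}$$
*If $\rho\|w\|=0$, neither update moves.*

For two large classes of constraints, asking only for equal spans adds nothing to the list.

**Theorem 2.** *Suppose the algorithms are span-equivalent on an admissible constraint $M$.*

*(a) If $M$ is defined by affine equations in $U^TU$, then $M$ is a copy of a set in Theorem 1.*

*(b) If every matrix in $M$ has rank $k$, then $M$ is a copy of $\mathrm{St}_{\mathbb R}(d,k)$.*

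In Balzano's proof, an update rotates one column of $U$ in a basis adapted to $w$. On the other listed sets it rotates a block of $\mu$ columns, treated as one long unit vector. To prove necessity we have to recover these blocks from the equivalence. We first show that the gradient lines are circles. We then follow the circles down to the matrices of lowest rank in $M$, where the blocks can be identified, and work back up by induction on the rank.

### 3.1 The listed constraints give equivalence

For $\mathrm{St}_{\mathbb K}(d,n)$, let $\mathcal J$ be the space of maps $w\mapsto Hw$ on $\mathbb K^n=\mathbb R^k$ with $H$ Hermitian. For the sphere, let $\mathcal J=\mathbb RI$ and $\mu=k$. In each case
$$M=\{U:\operatorname{tr}(QU^TU)=\operatorname{tr}(Q)/\mu\ \text{ for all }Q\in\mathcal J\}.\tag{2}$$

The space $\mathcal J$ consists of symmetric matrices and contains $I$. It is closed under squaring, and hence under $(Q,Q')\mapsto QQ'+Q'Q$. For $\mathbb O$ this uses $n=2$ and $a(\bar az)=|a|^2z$. Therefore
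$$\langle UQ,UQ'\rangle=\operatorname{tr}(QQ')/\mu\qquad(U\in M,\ Q,Q'\in\mathcal J).\tag{3}$$
So the constraint gradients are independent, and $M$ is a compact manifold with normal space $U\mathcal J$. Its Gram matrices form a convex set containing $I/\mu$. Thus $M$ is admissible and $M^\circ$ is dense.

For each unit $z$ there is an orthogonal projection $P(z)\in\mathcal J$ of rank $\mu$ such that
$$P(z)z=z,\qquad \operatorname{tr}(P(z)Q)=\mu\,z^TQz\quad(Q\in\mathcal J).$$
For the sphere take $I$. Otherwise take $H=zz^*$ and use $(a\bar b)b=|b|^2a$ and $\langle a\bar b,c\rangle=\langle a,cb\rangle$. If $z'$ is a unit vector in the range of $P=P(z)$, then $\operatorname{tr}(P(z')P)=\mu$, so $P(z')=P$. It follows that $PQP=(z^TQz)P$.

Now let $w\ne0$ and $P=P(w/\|w\|)$. By (3), $xw^T-\|w\|^2UP$ is orthogonal to $U\mathcal J$, so it equals $D$. We have $DP=D$, $\|UP\|=1$ and $\|D\|=\rho\|w\|$. If $D\ne0$, put
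$$V(s)=U(I-P)+V_1(s),\qquad V_1(s)=\cos s\;UP+\sin s\;D/\|D\|.$$
For $Q\in\mathcal J$, the matrix $Q'=PQ+QP-2PQP$ lies in $\mathcal J$, and
$$\langle VQ,V\rangle=\langle U(I-P)Q,U(I-P)\rangle+2\langle UQ',V_1\rangle+\langle V_1PQP,V_1\rangle .$$
The middle term vanishes by (3) and the tangency of $D$. The last term is constant because $\|V_1\|=1$. Hence $V(s)\in M$. Its acceleration $-V(s)P$ is normal, so it is the unit-speed geodesic in direction $D$.

Oja's step before projection is
$$Y=U(I-P)+(1+\eta\|w\|^2)UP+\eta D=V(s)K,$$
where $\tan s=\eta\|D\|/(1+\eta\|w\|^2)$ and $K=I-P+\|YP\|P\in\mathcal J$ is positive definite. For any $V'\in M$, (2) and Cauchy–Schwarz give
$$\langle Y,V'\rangle=\langle V(s)K^{1/2},V'K^{1/2}\rangle\le\operatorname{tr}(K)/\mu,$$
with equality only for $V'=V(s)$. All points of $M$ have the same norm, so $\Pi(Y)=V(s)$. This proves (1). If $D=0$, the same argument gives $\Pi(Y)=U$. ∎

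### 3.2 What equal spans imply

Let $M$ be admissible, of codimension $m\ge1$. If $k=1$, then $M$ is a sphere, so assume $k\ge2$.

The principal orbit theorem (Bredon, 1972, Ch. IV) says that for a compact group acting smoothly on a connected manifold, the points of smallest isotropy type form an open dense set with connected quotient. Here that set is $M^\circ$. By polar decomposition, $N=\{U^TU:U\in M^\circ\}$ is therefore a connected submanifold of the positive definite cone, and it is closed in that cone.

The normal space of $M$ at $U\in M^\circ$ is $U\mathcal N_U$, where $\mathcal N_U$ is the orthogonal complement of $T_BN$ in the symmetric matrices. Choose $Q_1,\dots,Q_m\in\mathcal N_U$ with the $UQ_i$ orthonormal, and define
$$\Theta_U(X)=\sum_i\operatorname{tr}(Q_iX)\,Q_i,\qquad S_U(w)=\Theta_U(ww^T).$$
The operator $\Theta_U$ is positive semidefinite, has range $\mathcal N_U$, and depends only on $B$. We often drop the subscript. From the definitions,
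$$D_x(U)=xw^T-US(w)\quad(w=U^Tx),\qquad \|US(w)\|^2=w^TS(w)w.\tag{4}$$

**Lemma 1.** *(a) $\Theta$ extends continuously to $M$. If $U\in M$ and $y$ is a unit vector with $y^TU=0$, then $yw^T$ is tangent at $U$ for every $w$. The geodesic with this velocity has initial acceleration $-US(w)$.*

*(b) If the algorithms are span-equivalent, then after rescaling $M$ we have $S_U(w)w=\|w\|^2w$ for all $U\in M$ and all $w$.*

The proof is in Appendix A. From now on we assume the conclusion of (b). It has four consequences.

**(P1)** Let $w,z$ be unit vectors. Then $\|US(w)\|=1$. Cauchy–Schwarz for $\Theta$ gives $|z^TS(w)z|\le1$, and shows that $S(w)z=z$ implies $S(z)=S(w)$. In particular, if $S(w)$ is a projection of rank $\mu$, then $\Theta(S(w))=\mu S(w)$.

**(P2)** The Laplacian of $\sum_i(w^TQ_iw)^2=\|w\|^4$ gives $\Theta(I)+2\sum_iQ_i^2=(k+2)I$. Pairing with $B$ and extending by continuity, we get
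$$\operatorname{tr}\Theta(B)+2m=(k+2)\operatorname{tr}B\quad\text{on }M.$$

**(P3)** For a unit vector $y$, let $f(U)=\|U^Ty\|^2$. By (4),
$$\|\operatorname{grad}f\|^2=4f(1-f).$$
So $0\le f\le 1$, and $\arcsin\sqrt f$ has unit gradient on $\Omega=\{0<f<1\}$. Its gradient lines are therefore geodesics. The direction of $U^Ty$ is constant along them, because $D_y^Ty=(1-f)U^Ty$.

**(P4)** Suppose $y\in\operatorname{span}V$ is a unit vector with $f(V)<1$. The descending gradient line from $V$ reaches a point $U$ with $y^TU=0$ after length $\arcsin\sqrt{f(V)}$. By (4) the columns stay in $\operatorname{span}V$, so $\operatorname{rank}U<\operatorname{rank}V$. Consequently, at a matrix of minimal rank in $M$ all nonzero singular values equal $1$, and $B$ is a projection.

### 3.3 Gradient lines are circles

In this subsection and the next, the algorithms are assumed equivalent.

**Lemma 2.** *Every unit-speed gradient line $\gamma$ of $f$ in $\Omega$ satisfies $\gamma'''=-\gamma'$.*

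*Proof.* This is an identity between smooth functions on $\Omega$. It suffices to prove it on the dense set of $U\in M^\circ\cap\Omega$ with $y\notin\operatorname{span}U$.

Let $w=U^Ty/\sqrt f$. Parametrize the gradient line through $U$ by
$$U'(t)=yw^T/\sqrt f-U(t)S_t,\qquad S_t=S_{U(t)}(w).$$
Since $S_tw=w$, the solution has the form
$$U(t)=UG(t)+\beta(t)yw^T,\qquad G'=-GS_t,\quad G(0)=I,\quad Gw=e^{-t}w.$$
The matrix $C(t)=B(t)-ww^T$ satisfies $C'=-S_tC-CS_t$, so $C(t)=G^TC(0)G$.

Oja's update is a smooth curve in $\eta$ with initial velocity $D$. By equivalence and (P3), it runs along the gradient line. Hence for each small $t\ge0$ there are $\eta$ and $T\in\mathcal N_{U(t)}$ with
$$U+\eta\,yy^TU=U(t)(I+T).$$
The vector $y$ and the columns of $U$ are independent, so $G(I+T)=I$. Thus $G$ is symmetric and $G^{-1}-I$ is orthogonal to $B'(t)$.

Put $F=I-G$, and consider the quadratic form $q(X)=\operatorname{tr}(XC(0)X)$ on symmetric matrices. Then
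$$\tfrac{d}{dt}q(F)=-\operatorname{tr}\big((G^{-1}-I)B'\big)=0,$$
$$q(F')=\operatorname{tr}(S_tC(t)S_t)=\|U(t)S_t\|^2-1=0 .$$
Since $F(0)=0$, the form $q$ vanishes on the span of $F(t)$ and $F'(t)$.

On the other hand, $q(X)=\|UX\|^2$ whenever $Xw=0$. With $\tau=1-e^{-t}$, the matrix $\tau F'-\tau'F$ annihilates $w$, so it is zero. Therefore $F=\tau S_0$.

It follows that $GS_t=(1-\tau)S_0$, and
$$U(t)-U(I-S_0)=(1-\tau)US_0+\beta yw^T=U(t)S_t.$$
The middle expression lies in a fixed two-dimensional subspace, and the right side has norm one. So $U(t)$ traces an arc of a unit circle. ∎

Next we continue these circles through the critical points of $f$.

**Lemma 3.** *Let $U\in M$, and let $y,w$ be unit vectors with $y^TU=0$. Put $S=S_U(w)$ and $\tau=1-\cos s$. For $0\le s\le\pi$, the geodesic from $U$ with velocity $yw^T$ satisfies*
$$\gamma(s)=U(I-\tau S)+\sin s\;yw^T,\tag{5}$$
$$(I-\tau S)\,S_{\gamma(s)}(w)=(1-\tau)S.\tag{6}$$

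*Proof.* Differentiating (P3) twice at a zero of $f$ shows that the Hessian there has eigenvalues in $\{0,2\}$. Since $(f\circ\gamma)''(0)=2$, the vector $\gamma'(0)$ is an eigenvector for $2$. The unit gradient at $\gamma(t)$ therefore tends to $\gamma'(0)$ as $t\downarrow0$. The ascending gradient lines from these points are geodesics, so they converge to $\gamma$. This gives $f(\gamma(s))=\sin^2s$ on $[0,\pi/2]$. The same argument applied to $1-f$ at $\gamma(\pi/2)$ extends the formula to $[0,\pi]$.

Now $|(f\circ\gamma)'|=\|\operatorname{grad}f\|$ along $\gamma$, so
$$D_y(\gamma(s))=\sin s\cos s\;\gamma'(s).$$
Lemma 2 and continuity give $\gamma'''=-\gamma'$ on $[0,\pi]$. Together with Lemma 1(a), this yields (5).

Substituting (4) and (5) into the last display gives (6) multiplied on the left by $U$, for $0<s<\pi$. If $U$ has rank $k$ we cancel it. The remaining cases follow by continuity, because every pair $(U,y)$ is a limit of such pairs of rank $k$ (Appendix A). ∎

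### 3.4 Induction on the rank

**Lemma 4.** *There is an integer $\mu$ such that $S_U(w)$ is an orthogonal projection of rank $\mu$ for all $U\in M$ and all unit $w$.*

*Proof.* **A spectral gap.** Take $s=\pi$ in Lemma 3. Then $\tilde U=U(I-2S)$ lies in $M$, and $\operatorname{rank}\tilde U\le\operatorname{rank}U$. By (6), the eigenvalues of $S_{\tilde U}(w)$ are the numbers $\sigma/(2\sigma-1)$, where $\sigma$ runs over the eigenvalues of $S$. Both lists lie in $[-1,1]$ by (P1). Hence
$$\sigma=1\quad\text{or}\quad\sigma\le1/3.$$
By continuity and connectedness, the multiplicity $\mu$ of the eigenvalue $1$ does not depend on $(U,w)$.

**The lowest rank.** Suppose $B$ is a projection of rank $j$, and let $z$ be a unit vector in its range. Since $\|US(z)\|=1=\|US(z)z\|$, we have $US(z)=Uzz^T$. With $w=z$, the curve (5) is then obtained from $U$ by rotating $Uz$ toward $y$. So $S$ is constant along it, and (6) gives $S(z)^2=S(z)$.

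Now (P2) reads $\mu j+2m=(k+2)j$, which determines $j$. Let $n$ be the minimal rank in $M$. In view of (P4), $B$ is a projection exactly when $U$ has rank $n$. We have also proved the case $j=n$ of the following statement.

> $(H_j)$ Every $U\in M$ of rank at most $j$ has $\|U\|^2=n$, and $S_U(z)$ is a projection for every unit $z$ in its row space.

**From the row space to all directions.** Assume $(H_j)$. Let $U$ have rank at most $j$, and let $w$ be any unit vector. Then
$$n=\|\tilde U\|^2=n-4\operatorname{tr}(S(w)B)+4.$$
Thus $w^T\Theta(B)w=\operatorname{tr}(S(w)B)=1$ for all unit $w$, which means $\Theta(B)=I$.

Diagonalize $B=\sum b_iz_iz_i^T$ with $b_i>0$. Then $I=\sum b_iS(z_i)$, and each $S(z_i)$ is a projection of rank $\mu$. By (P1), $\Theta(I)=\mu I$. Equivalently, $\operatorname{tr}S(w)=\mu$ for every unit $w$.

This conclusion applies to $\tilde U$ as well as to $U$. Summing over the eigenvalues $\sigma\ne1$ of $S_U(w)$, we obtain
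$$\sum\sigma=0,\qquad\sum\frac{\sigma}{2\sigma-1}=0,\qquad\text{and so}\qquad\sum\frac{2\sigma^2}{2\sigma-1}=0.$$
Every denominator is negative, so all these $\sigma$ vanish. Hence $S_U(w)$ is a projection for every unit $w$.

**The next rank.** Let $V\in M$ have rank $j+1>n$. Its Gram matrix is not a projection. So the unit vectors $y\in\operatorname{span}V$ with $\|V^Ty\|<1$ are dense in the unit sphere of $\operatorname{span}V$.

Fix such a $y$ and put $w=V^Ty/\|V^Ty\|$. By (P3) and (P4), $V=\gamma(s)$ with $0<s<\pi/2$. Here $\gamma$ is a unit-speed geodesic from a matrix $U$ of rank at most $j$, and $\gamma(t)^Ty=\sin t\;w$. Its initial velocity has norm one and satisfies $y^T\gamma'(0)=w^T$, so it equals $yw^T$.

Lemma 3 now applies with $S$ a projection. It gives
$$S_V(w)=S,\qquad\|V\|^2=n-2\tau+\tau^2+\sin^2s=n.$$
The vectors $w$ obtained in this way are dense in the unit sphere of the row space of $V$. This proves $(H_{j+1})$ and completes the induction. ∎

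The last step is algebraic and is proved in Appendix B.

**Lemma 5.** *Assume the conclusion of Lemma 1(b). If $S_U(w)$ is a projection of rank $\mu$ for all $U\in M^\circ$ and all unit $w$, then $M$ is a copy of a set in Theorem 1.*

*Proof of Theorem 1.* Section 3.1 gives sufficiency and (1). Lemmas 1, 4 and 5 give necessity. ∎

*Proof of Theorem 2.* Part (b) is the last sentence of (P4).

In part (a), $\mathcal N=\mathcal N_U$ does not depend on $U$. Take $U\in M^\circ$ and a unit $w$. Choose a unit $y\notin\operatorname{span}U$ with $U^Ty$ a positive multiple of $w$. Differentiating the gradient line $U'=yw^T/\sqrt f-US$ gives
$$U''=\alpha\,yw^T+U(S^2-S')$$
for a scalar $\alpha$. By (P3) this curve is a reparametrized geodesic, so $U''\in\mathbb RU'+U\mathcal N$. Since $S,S'\in\mathcal N$, we conclude that $S^2\in\mathcal N$.

The tangent vector $U'$ is thus orthogonal to both $US$ and $US^2$. This says that $\operatorname{tr}(S^2B)=\operatorname{tr}(S^3B)=1$. Now $S^2(I-S)\succeq0$ by (P1), and $B\succ0$, so $S^2(I-S)=0$. Hence $S$ is a projection. Its rank is constant by continuity, and Lemma 5 applies. ∎

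## 4 CONSEQUENCES OF THE CLASSIFICATION

### 4.1 Frobenius norm, column norms and the reconstruction objective

The two constraints suggested by Balzano (2022) behave differently. A fixed Frobenius norm gives exact equivalence. Fixed column norms do not give even span-equivalence when $k\ge2$. For unit columns, $S(w)=\operatorname{diag}(w_1^2,\dots,w_k^2)$. Expansion (7) below then shows that the spans separate at second order unless the nonzero $|w_i|$ are all equal.

Balzano's third algorithm, PGF, is projected gradient descent on the reconstruction error. On $M$ its update is $\Pi\big(U-\frac\kappa2\nabla_U\|UU^Tx-x\|^2\big)$ with $\kappa>0$. This algorithm is more restrictive.

**Proposition 3.** *PGF is span-equivalent to Oja's algorithm on an admissible $M$ if and only if $M=\{U:U^TU=bI\}$ for some $0<b<2$.*

*Proof.* Before projection, the PGF step is $U(I-\kappa ww^T)+\kappa\,xw^T(2I-B)$. Near $M^\circ$, the map $\Pi$ preserves spans (Appendix A). The new span is therefore that of $U+xa^T$, where
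$$a=\kappa(I-\kappa ww^T)^{-1}(2I-B)w.$$
It equals Oja's span exactly when $a=\eta w$. This can be arranged with small positive steps for all $w$ exactly when $B=bI$ with $b<2$. Finally, a bounded, connected, boundaryless submanifold that is closed in the ray $\{bI:b>0\}$ is a point. ∎

### 4.2 Global convergence

On every listed manifold, Section 3.1 shows that Algorithm 2 with step (1) satisfies
$$\operatorname{span}U_{t+1}=(I+\eta_tx_tx_t^T)\operatorname{span}U_t .$$
Guarantees for the subspaces of the classical Oja iteration therefore transfer to it.

For example, take i.i.d. zero-mean data with $\|x_t\|\le1$ and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $\Delta=\lambda_k-\lambda_{k+1}>0$ and $\Lambda=\sum_{i\le k}\lambda_i$. Start from $\mu^{-1/2}$ times a uniformly random real orthonormal frame. Use the schedule $\eta_t$ of Allen-Zhu and Li (2017, Theorem 1), as restated in Balzano (2022, Theorem 2). After
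$$\tilde O\Big(\frac{k\Lambda}{\Delta^2\delta^2}+\frac{\Lambda}{\Delta^2\varepsilon}\Big)$$
steps, with probability at least $1-\delta$, the squared sines of the principal angles to the top eigenspace sum to at most $\varepsilon$. This statement is in exact arithmetic. When $\mu>1$, the matrix $U_t$ can become ill-conditioned.

## 5 DISCUSSION AND CONCLUSION

We have determined every admissible constraint on which Oja's algorithm and GROUSE make the same updates. For odd $k$, only orthonormality and the Frobenius norm remain. Complex frames appear when $2\mid k$, quaternionic frames when $4\mid k$, and octonionic pairs when $k=16$.

Theorem 2 leaves one case of the weaker span-equivalence open: nonlinear constraints that contain rank-deficient matrices. Properties (P1)–(P4) still hold there, but our proof of Lemma 2 needs equality of the matrices. We have also compared algorithms only. We have not classified the constraints under which the trace and reconstruction problems have the same optimizers.

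# Supplementary Material

## A GRADIENT AND GEODESIC CALCULATIONS

Write $\mathrm{II}$ for the second fundamental form of $M$.

*Proof of Lemma 1(a).* First let $U\in M^\circ$. The matrix $yw^T$ is orthogonal to $U\mathcal N_U$, so it is tangent. The derivative of $B$ in this direction is zero. A normal field $UQ(B)$ therefore has derivative $yw^TQ$, and $\langle\mathrm{II}(yw^T,yw^T),UQ\rangle=-w^TQw$. Thus
$$\mathrm{II}(yw^T,yw^T)=-US(w),\qquad z^TS(w)z=\big\langle\mathrm{II}(yw^T,yw^T),\mathrm{II}(yz^T,yz^T)\big\rangle .$$

For a general pair $(U,y)$, choose $U_j\to U$ in $M^\circ$ and unit vectors $y_j$ with $y_j^TU_j=0$. Pass to a subsequence on which $y_j$ converges. Then apply an orthogonal matrix that fixes $U$ and sends the limit to $y$. This exhibits $(U,y)$ as a limit of pairs of rank $k$, so $yw^T$ is tangent at $U$.

The inner product above is continuous on the compact set of all pairs, and by invariance it does not depend on $y$. It therefore extends $\Theta$ continuously to $M$, and both formulas persist. ∎

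*Proof of Lemma 1(b).* If $Y$ is close to $M^\circ$ and $V=\Pi(Y)$, then $Y=V(I+T)$ with $T\in\mathcal N_V$. Hence $Y$ and $V$ have the same span. In particular, the span of a small Oja update differs from $\operatorname{span}U$ and contains $L=U(w^\perp)$.

The geodesic $\gamma(\theta)=\exp_U(\theta D)$ solves $\gamma''=-\gamma R(\theta)$ with $R(\theta)$ symmetric. Write $S=S_U(w)$ and $R_0=R(0)$. By (4), $\gamma=UA+xa^T$, where
$$A=I-\theta S-\tfrac12\theta^2R_0+O(\theta^3),\qquad a=\theta w-\tfrac16\theta^3R_0w+O(\theta^4).$$
Its span contains $L$ exactly when
$$A^{-T}a=\theta w+\theta^2Sw+\theta^3\big(S^2+\tfrac13R_0\big)w+O(\theta^4)\tag{7}$$
is parallel to $w$. By hypothesis this happens for arbitrarily small $\theta\ne0$. So $w$ is an eigenvector of both $S$ and $R_0$.

Every $w\ne0$ arises from some $x\notin\operatorname{span}U$. The quartic $w^TS(w)w$ has gradient $4S(w)w$, which is now radial. Hence
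$$S_U(w)w=c(U)\|w\|^2w$$
for a smooth function $c>0$ on $M^\circ$. It remains to show that $c$ is constant.

Consider the flow $U'=D_x(U)$. Along it, $w'=(\|x\|^2-c\|w\|^2)w$, so $w^\perp$ is fixed. For $z\perp w$ we have $U'z=-USz$ with $Sz\perp w$. Thus $U(t)$ maps $w^\perp$ into $L$ for all $t$, and so do $U'(0)$ and $U''(0)$. The normal part $-UR_0$ of $U''(0)$ has the same property.

Since $\|D\|^2=\|x\|^2\|w\|^2-c\|w\|^4$, the tangential part of $U''(0)$ is
$$\tfrac12\operatorname{grad}\|D\|^2=(\|x\|^2-2c\|w\|^2)D-\tfrac12\|w\|^4\operatorname{grad}c.$$
Therefore $(\operatorname{grad}c)z\in U(w^\perp)$ whenever $z\perp w$. Intersecting over all $w\perp z$ gives $(\operatorname{grad}c)z\in\mathbb R\,Uz$ for every $z$. So $\operatorname{grad}c$ is a scalar multiple of $U$.

On the open set $\mathcal O\subset M^\circ$ where $\operatorname{grad}c\ne0$, the position vector is thus tangent, and $M$ is locally a cone. There $c(tU)=c(U)/t^2$, and $\|\operatorname{grad}c\|=2c/\|U\|$. This quantity has a positive limit at every finite point of an outward ray. Since $M$ is closed, a ray that starts in $\mathcal O$ can never leave it. Compactness forces $\mathcal O=\emptyset$.

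As $N$ is connected, $c$ is constant. Replacing $M$ by $\sqrt c\,M$ makes it equal to $1$. ∎

## B ALGEBRAIC DETAILS

*Proof of Lemma 5.* Fix $U\in M^\circ$ and write $\mathcal N=\mathcal N_U$. The matrices $S(w)$ span $\mathcal N$. By (P1), $\Theta$ is therefore $\mu$ times the orthogonal projection onto $\mathcal N$. In particular,
$$\operatorname{tr}(S(w)Q)=\mu\,w^TQw\qquad(Q\in\mathcal N).\tag{8}$$

**Closure under products.** For unit $w$, let $E(w)$ be the range of $S(w)$. Suppose $z\perp E(w)$ is a unit vector. For any unit $z'\in E(z)$,
$$z'^TS(w)z'=w^TS(z')w=w^TS(z)w=z^TS(w)z=0.$$
So $E(z)\perp E(w)$. We can thus split $\mathbb R^k=E_1\oplus\dots\oplus E_n$ orthogonally, with the corresponding projections $P_i$ of the form $S(w_i)$. In particular $I\in\mathcal N$ and $k=\mu n$.

For $w,z$ as above, put $X=\Theta(wz^T+zw^T)\in\mathcal N$. Differentiate the identities $S(v)^2=\|v\|^2S(v)$ and $S(v)v=\|v\|^2v$ at $v=w$ in direction $z$. This gives
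$$S(w)X+XS(w)=X,\qquad Xw=z.\tag{9}$$
After replacing $w$ by another unit vector of $E(w)$, any vector can be written as $v=aw+bz$ with $z\perp E(w)$. Then $S(v)=a^2S(w)+abX+b^2S(z)$, and (9) shows that $S(w)S(v)+S(v)S(w)\in\mathcal N$. Hence $\mathcal N$ is closed under $(Q,Q')\mapsto QQ'+Q'Q$.

**Coordinates.** By (8) and (P1), $P_iQP_i\in\mathbb RP_i$ for every $Q\in\mathcal N$. If $n=1$, this says $\mathcal N=\mathbb RI$.

Otherwise, for $i\ne j$, let $\mathcal A_{ij}=P_i\mathcal NP_j$, viewed as a space of maps $E_j\to E_i$. Closure under symmetrized products gives three facts:

- If $a\in\mathcal A_{ij}$, then $a+a^T\in\mathcal N$.
- Squaring this element shows that $a^Ta\in\mathbb RP_j$, so $a$ is a multiple of an isometry.
- For distinct $i,j,l$, we have $\mathcal A_{ij}\mathcal A_{jl}\subset\mathcal A_{il}$.

For a unit $w\in E_j$, the map $a\mapsto aw$ from $\mathcal A_{ij}$ to $E_i$ is injective by the second fact and surjective by (9).

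Identify each $E_i$, $i\ge2$, with $E_1$ through an isometry in $\mathcal A_{i1}$. Every $\mathcal A_{ij}$ then contains the identity. Fix a unit $e\in E_1$ and define a product on $E_1$ by $(ae)\cdot z=az$ for $a\in\mathcal A_{21}$. This product has unit $e$ and satisfies $\|u\cdot z\|=\|u\|\|z\|$.

Hurwitz's theorem (1898) states that a finite-dimensional real unital algebra with a multiplicative Euclidean norm is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. So $\mathcal A_{21}$ is the space of left multiplications of one of these algebras $\mathbb K$.

If $n\ge3$, the third fact shows that all the $\mathcal A_{ij}$ coincide and are closed under composition. Then $\mathbb K$ is associative. In every case, $\mathcal N$ is orthogonally conjugate to one of the spaces $\mathcal J$ of Section 3.1.

**The constraint is linear.** So far $\mathcal N_U$ could vary with $U$. Since $I\in\mathcal N_U$, the matrix $U$ is normal to $M$, and so $\Theta(B)=\sum_i\langle UQ_i,U\rangle Q_i=I$. Also $\Theta(I/\mu)=I$. The vector field $B\mapsto I/\mu-B$ is therefore tangent to $N$.

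Because $N$ is closed in the positive definite cone, it contains the whole segment from any of its points to $I/\mu$. Hence $N$ lies in its own affine tangent space at $I/\mu$. That space is $I/\mu+\mathcal J^\perp$, where $\mathcal J$ is the normal space of $N$ at $I/\mu$.

The positive definite part of this affine space is convex, and $N$ is open and closed in it. So $N$ is all of it. Thus $M^\circ$ is the rank-$k$ part of (2), and taking closures identifies $M$ with (2). ∎
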